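# A Short Proof of the Impossibility of Distribution-Free Prediction for Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction sets for individual treatment effects (ITEs) must cover a quantity that is never observed. Tao, Zhou and Yang proved that a set with distribution-free coverage under strong ignorability and strong overlap has infinite expected length. With a continuous covariate, it even covers each fixed real number at the nominal rate. We give a simpler proof of their theorem, in both its asymptotic and finite-sample forms. The proof conditions on the event that every unit's treatment agrees with a rule drawn by tossing fair coins. This event makes treatment ignorable, and its probability given the data is eventually a constant, which cancels. Constant rules give the version of the result without covariate regularity.

## 1 Introduction

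A treatment decision concerns one person, so it is natural to ask for a prediction set for that person's treatment effect. Conformal methods supply such sets when the propensity score is known or well estimated [1], or when certain stochastic orderings hold [2]. Tao, Zhou and Yang [3] showed that the usual assumptions of strong ignorability and overlap [4] are not enough. A procedure that is uniformly valid under these assumptions alone has infinite expected length.

Their proof, the only one we know of, passes through **the hardness of conditional independence testing** [5]. Its main step disintegrates an arbitrary law, reassembles the pieces into a family of ignorable laws, and compares a mixture over that family with the original sampling distribution. Can the theorem be proved without this reconstruction?

In this paper, we show that it can. The first observation is that **every population contains ignorable subpopulations**. For any binary rule $g$, treatment is a function of the covariates among the units with $T=g(X)$. The second is that **selection by fair coins introduces no bias**. If $g$ takes independent fair values at $m$ covariate points, all $m$ units are selected with probability $2^{-m}$, whatever their treatments and outcomes. An inequality that holds in each of these subpopulations therefore holds in the whole population.

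**Our contributions.** First, we prove the main theorem of [3] at full strength from one lemma and one averaging step. The only tools are conditioning on an event of positive probability, the Fubini–Tonelli theorem and bounded convergence. Second, the same lemma gives infinite expected length without covariate regularity, for which [3] uses a separate argument. The impossibility theorems are due to [3], and Section 3 identifies the ingredients that we retain from that paper.

## 2 Main Results

### 2.1 Notation and Setup

We use the setting of [3]. A *full-data law* $P$ is a distribution of $(X,Y(1),Y(0),T)$ on $\mathbb R^p\times\mathbb R^2\times\{0,1\}$. The observed outcome is $Y=Y(T)$, and the ITE is $\Delta=Y(1)-Y(0)$. We need three nested classes:

- $\mathcal E$ consists of the laws under which some coordinate of $X$ has a Lebesgue density.
- $\mathcal P_{\mathrm{SI}}$ consists of the laws in $\mathcal E$ that satisfy strong ignorability, $(Y(1),Y(0))\perp T\mid X$.
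- $\mathcal P_{\mathrm{SI}}^{\mathrm{str}}$ consists of the laws in $\mathcal P_{\mathrm{SI}}$ that satisfy strong overlap: for some $c_P>0$, almost surely $c_P\le P(T=1\mid X)\le1-c_P$.

Under $\mathbb P_P$, units $1,\dots,n+1$ are i.i.d. from $P$, and $U$ is an independent uniform seed. A prediction set $\widehat C_n$ is a Borel subset of $\mathbb R$ computed from
$$
(X_i,T_i,Y_i)_{i=1}^n,\qquad X_{n+1},\qquad U .
$$
As in [3], the indicator $\mathbf 1\{y\in\widehat C_n\}$ is jointly measurable in these inputs and $y$, and length means Lebesgue measure. We write the worst-case miscoverage as
$$
\alpha_n:=\sup_{P\in\mathcal P_{\mathrm{SI}}^{\mathrm{str}}}\mathbb P_P\bigl(\Delta_{n+1}\notin\widehat C_n\bigr).
$$

### 2.2 Impossibility under Strong Overlap

The following is Theorem 2.1 of [3].

**Theorem 2.1 (Asymptotic impossibility).** Let $\alpha\in(0,1)$ and assume $\limsup_{n\to\infty}\alpha_n\le\alpha$. Then all $P\in\mathcal P_{\mathrm{SI}}$ and $y\in\mathbb R$ satisfy
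$$
\limsup_{n\to\infty}\mathbb P_P\bigl(y\notin\widehat C_n\bigr)\le\alpha,
\qquad
\lim_{n\to\infty}\mathbb E_P\bigl[\mathrm{length}(\widehat C_n)\bigr]=\infty .
$$

We deduce it from the finite-sample inequality $\mathbb P_P(y\notin\widehat C_n)\le\alpha_n$, which is Theorem A.1. Appendix A contains the complete proof.

*Proof sketch.* For a rule $g:\mathbb R^p\to\{0,1\}$, let $A_g$ be the event that $T_i=g(X_i)$ for all $i\le n+1$.

- *Select the units that follow the rule.* In the subpopulation $\{T=g(X)\}$, any choice of the missing outcomes is ignorable. Choose them so that $\Delta=y$. Rare treatment flips supply overlap, and we obtain $\mathbb P_P(y\notin\widehat C_n,\,A_g)\le\alpha_n\mathbb P_P(A_g)$ (Lemma A.1).
- *Average over the rule.* Draw $g$ by tossing a fair coin in each cell of a grid. Once the grid separates the sampled covariates, $A_g$ has probability $2^{-(n+1)}$ given the data. In the limit this factor cancels from both sides.
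- *Integrate over $y$.* This gives the statement about length.

**Remark 2.1.** The rules $g\equiv0$ and $g\equiv1$ need no continuous covariate. If coverage at level $1-\alpha$ holds with no restriction on the law of $X$, they give $\mathbb P_P(y\in\widehat C_n)\ge2^{-n}(1-\alpha)$ for every full-data law $P$ (Proposition A.1). The corresponding bound in [3] is $c_P^n(1-\alpha)$, with $c_P\le1/2$, for ignorable laws with strong overlap.

## 3 Reviewing Some Previous Proofs

We compare the argument first with the original proof, and then with related hardness proofs.

### 3.1 Tao, Zhou and Yang (2026): a mixture of reconstructed laws

The proof in [3] treats miscoverage as a test of ignorability on the full data. It perturbs treatment to remove the overlap restriction, shows that the test has no power, and applies this to a law with constant effect $y$.

Most of the work is in the middle step [3, Lemma A.1]. A given law is disintegrated into its covariate marginal, its propensity score, and regular conditional laws of the outcomes given $(X,T)$. The covariate space is cut into cells of equal probability. Treatment is reassigned by comparing the propensity score with a uniform threshold in each cell, and outcomes are redrawn from the conditional laws. The resulting mixture of product measures is shown to agree with the original product measure when no two units share a cell. A collision bound controls the remainder.

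We retain the constant-effect completion and the treatment perturbation. The use of deterministic assignment to obtain ignorability also comes from [3], as does independent randomization over small cells. The latter is a standard device in lower bounds; see, for example, Robins and Ritov [6].

The difference is that we reach deterministic assignment by discarding units, in the spirit of rejection sampling [7]. Each retained unit keeps its own outcome, so no disintegration or redrawing is needed. The rule is drawn without reference to $P$, so the propensity score of $P$ and the equal-probability partition also disappear. The comparison of measures reduces to the fact that fair coins match all binary strings with equal probability. Although selection introduces a normalizing constant $\mathbb P_P(A_g)$ that varies with $g$, we multiply through by it before averaging and never have to estimate it for an individual rule.

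Selection does change the law of $X$, which the construction in [3] preserves. This is harmless for Theorem 2.1, because conditioning preserves absolute continuity. We do not reprove the variant with a prescribed family of covariate marginals in [3, Remark A.2].

### 3.2 Hardness proofs for conditional independence testing

Shah and Peters [5] hide dependence in the low-order digits of the conditioning variable. Their theorem was used in [8, 9] to rule out informative finite-sample prediction under unknown covariate shift. Sutherland [10] builds conditionally independent densities from rapidly oscillating signs and shows that they approximate specially chosen dependent laws. Those densities contain factors similar to our selection weight
$$
2\cdot\mathbf 1\{T=g(X)\}=1+(2T-1)(2g(X)-1).
$$

Short hardness proofs are also available by resampling from a large finite sample; see [11] and [12, Section 13.3]. The null laws in those proofs are discrete, so they lie outside $\mathcal P_{\mathrm{SI}}^{\mathrm{str}}$. Applying that method directly would require a stronger coverage hypothesis than Theorem 2.1 makes.

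**Example 3.1.** Let $\widehat C_n=\emptyset$ if $X_{n+1}\in\mathbb Q^p$, and let $\widehat C_n=\mathbb R$ otherwise. Then $\alpha_n=0$, yet the miscoverage is $1$ whenever $X$ is concentrated on $\mathbb Q^p$.

Our proof invokes coverage only at laws in $\mathcal P_{\mathrm{SI}}^{\mathrm{str}}$.

## 4 Conclusions

The impossibility of distribution-free ITE prediction follows from its simplest case. When treatment follows a deterministic rule, the data are compatible with every constant effect. Selection by fair coins transfers this conclusion to every population with a continuous covariate, with no loss in the coverage level. Without such a covariate, selection by constant rules still forces infinite expected length.

## References

[1] L. Lei and E. J. Candès. Conformal inference of counterfactuals and individual treatment effects. *Journal of the Royal Statistical Society, Series B*, 83(5), 2021.

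[2] A. M. Alaa, Z. Ahmad and M. van der Laan. Conformal meta-learners for predictive inference of individual treatment effects. *Advances in Neural Information Processing Systems*, 36, 2023.

[3] C. Tao, Z. Zhou and Y. Yang. Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051, 2026.

[4] P. R. Rosenbaum and D. B. Rubin. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70(1), 1983.

[5] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48(3), 2020.

[6] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

[7] J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

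[8] H. Qiu, E. Dobriban and E. Tchetgen Tchetgen. Prediction sets adaptive to unknown covariate shift. arXiv:2203.06126, 2022.

[9] Y. Yang, A. K. Kuchibhotla and E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. arXiv:2203.01761, 2022.

[10] D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

[11] I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman. Local permutation tests for conditional independence. *Annals of Statistics*, 50(6), 2022.

[12] A. N. Angelopoulos, R. F. Barber and S. Bates. *Theoretical Foundations of Conformal Prediction*. arXiv:2411.11824.

## A Proof of Main Theorems

Section A.1 proves the selection lemma, and Section A.2 derives the finite-sample and asymptotic theorems. Section A.3 treats unrestricted covariates and is not needed for Theorem 2.1.

### A.1 Technical Lemma

For a Borel map $g:\mathbb R^p\to\{0,1\}$, write
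$$
A_g:=\{T_i=g(X_i)\text{ for }i=1,\dots,n+1\}.
$$

**Lemma A.1 (Selection).** For every $P\in\mathcal E$, $y\in\mathbb R$ and Borel $g$,
$$
\mathbb P_P\bigl(y\notin\widehat C_n,\ A_g\bigr)\le\alpha_n\,\mathbb P_P(A_g).
$$

*Proof.* We may assume $\mathbb P_P(A_g)>0$. Let $R$ be the law of $(X,T,Y)$ under $P$, conditioned on the event $\{T=g(X)\}$. The event $A_g$ constrains each unit separately. Hence, given $A_g$, the $n+1$ triples $(X_i,T_i,Y_i)$ are i.i.d. from $R$, and $U$ remains uniform and independent of them.

Fix $\varepsilon\in(0,1/2)$. Draw $(X,T,Y)\sim R$ and, independently, $B\sim\mathrm{Bernoulli}(\varepsilon)$. Set
$$
Y'(t):=Y+(t-T)\,y\quad(t=0,1),\qquad T':=|T-B|,
$$
and let $Q$ be the law of $(X,Y'(1),Y'(0),T')$. Since $T=g(X)$ almost surely,
$$
Q\bigl(T'=1\mid X,Y'(1),Y'(0)\bigr)=|g(X)-\varepsilon|\in\{\varepsilon,1-\varepsilon\}.
$$
This depends only on $X$, so $Q$ satisfies strong ignorability and strong overlap. Conditioning preserves null sets, so a coordinate of $X$ with a density under $P$ also has one under $Q$. Thus $Q\in\mathcal P_{\mathrm{SI}}^{\mathrm{str}}$.

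Under $Q$ the ITE equals $y$, and a unit with $B=0$ is observed as $(X,T,Y)$. Generate $n+1$ independent units in this way. The event $B_1=\dots=B_n=0$ has probability $(1-\varepsilon)^n$ and is independent of the triples $(X_i,T_i,Y_i)$ and the seed. Therefore
$$
\alpha_n\ \ge\ \mathbb P_Q\bigl(y\notin\widehat C_n\bigr)\ \ge\ (1-\varepsilon)^n\,\mathbb P_P\bigl(y\notin\widehat C_n\mid A_g\bigr).
$$
Let $\varepsilon\downarrow0$ and multiply by $\mathbb P_P(A_g)$. ∎

### A.2 Proof of Theorems A.1 and 2.1

**Theorem A.1 (Finite-sample impossibility).** For every $n\ge1$, $P\in\mathcal E$ and $y\in\mathbb R$,
$$
\mathbb P_P\bigl(y\notin\widehat C_n\bigr)\le\alpha_n .
$$
If $\alpha_n<1$, then $\mathbb E_P[\mathrm{length}(\widehat C_n)]=\infty$.

This contains Theorems A.1 and A.3 of [3]. Each assumes coverage $1-\alpha$ over a class containing $\mathcal P_{\mathrm{SI}}^{\mathrm{str}}$, which implies $\alpha_n\le\alpha$.

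*Proof of Theorem A.1.* Let $(\xi_z)_{z\in\mathbb Z^p}$ be independent fair bits, independent of the sample and the seed. For $k\ge1$ put $g_k(x):=\xi_{\lfloor kx\rfloor}$, with the floor taken coordinatewise. Let $w_k\in[0,1]$ be the probability of $A_{g_k}$ over the bits alone, with the sample held fixed. Apply Lemma A.1 to each realization of $g_k$ and average over the bits. By Fubini's theorem,
$$
\mathbb E_P\bigl[\mathbf 1\{y\notin\widehat C_n\}\,w_k\bigr]\le\alpha_n\,\mathbb E_P[w_k].
$$
Since $P\in\mathcal E$, the points $X_1,\dots,X_{n+1}$ are almost surely distinct. For all sufficiently large $k$, the indices $\lfloor kX_i\rfloor$ are then distinct as well. In that case $A_{g_k}$ prescribes the values of $n+1$ different bits, so $w_k=2^{-(n+1)}$. Bounded convergence gives
$$
2^{-(n+1)}\,\mathbb P_P\bigl(y\notin\widehat C_n\bigr)\le2^{-(n+1)}\,\alpha_n,
$$
which is the first claim. If $\alpha_n<1$, Tonelli's theorem gives
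$$
\mathbb E_P\bigl[\mathrm{length}(\widehat C_n)\bigr]=\int_{\mathbb R}\mathbb P_P\bigl(y\in\widehat C_n\bigr)\,dy\ \ge\int_{\mathbb R}(1-\alpha_n)\,dy=\infty .\qquad\blacksquare
$$

*Proof of Theorem 2.1.* Since $\mathcal P_{\mathrm{SI}}\subset\mathcal E$, taking the limit superior in Theorem A.1 proves the first claim. Since $\limsup_n\alpha_n\le\alpha<1$, we have $\alpha_n<1$ for all large $n$, and the expected length is infinite for each such $n$. ∎

### A.3 Impossibility without Covariate Regularity

Let $\widetilde\alpha_n$ be the worst-case miscoverage over all full-data laws that satisfy strong ignorability and strong overlap, with no condition on the law of $X$.

**Proposition A.1.** For every full-data law $P$ and every $y\in\mathbb R$,
$$
\mathbb P_P\bigl(y\in\widehat C_n\bigr)\ge2^{-n}(1-\widetilde\alpha_n).
$$
If $\widetilde\alpha_n<1$, then $\mathbb E_P[\mathrm{length}(\widehat C_n)]=\infty$.

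*Proof.* The proof of Lemma A.1 used $P\in\mathcal E$ only to check that $Q\in\mathcal E$. The lemma therefore holds for every $P$ with $\widetilde\alpha_n$ in place of $\alpha_n$. Equivalently,
$$
\mathbb P_P\bigl(y\in\widehat C_n,\ A_g\bigr)\ge(1-\widetilde\alpha_n)\,\mathbb P_P(A_g).
$$
The rules $g\equiv1$ and $g\equiv0$ give disjoint events $A_g$. Writing $\pi=P(T=1)$ and adding the two inequalities, we obtain
$$
\mathbb P_P\bigl(y\in\widehat C_n\bigr)\ge(1-\widetilde\alpha_n)\bigl(\pi^{n+1}+(1-\pi)^{n+1}\bigr)\ge2^{-n}(1-\widetilde\alpha_n),
$$
where the last step is convexity. Integrating over $y$ gives the statement about length. ∎
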